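# How Much Superposition Forwarding Can Gain on the Gaussian Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the Cover–El Gamal superposition of decode-and-forward and compress-and-forward can exceed the better of its two components on the three-node Gaussian relay channel. When the relay and destination noises may be correlated, the supremum of the gain over all channels and all coding distributions, Gaussian or not, is exactly $\frac12\log\varphi\approx0.347$ bit, where $\varphi$ is the golden ratio. Gaussian distributions approach this value at high signal-to-noise ratio as the noise correlation tends to $-1$. For independent noises and jointly Gaussian distributions, the supremum lies between $0.0044$ and $0.0046$ bit; the previous upper bound was $0.5$ bit. We also show that, with correlated noises allowed, the worst-case gap between the fully optimized superposition rate and the capacity is exactly half a bit.

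## I. Introduction

In the relay channel of van der Meulen [1], a source sends a message to a destination with the help of a third terminal. Cover and El Gamal [2] gave two basic ways of using this terminal. In decode-and-forward (DF), the relay recovers the message and then transmits coherently with the source. In compress-and-forward (CF), it describes its observation to the destination. Their Theorem 7 lets the relay decode one layer and compress the rest. This scheme is called superposition forwarding (SF).

Ramalingam and Wang [3] examined SF on the Gaussian relay channel with independent noises. They concluded that jointly Gaussian distributions give nothing beyond the better of DF and CF, and suggested trying other distributions. The CF expression in their theorem, however, is maximized over a class that permits correlated inputs, while CF requires independent ones. With the usual CF rate the equality fails. Luo, Gohary and Yanikomeroglu [4] found channels on which Gaussian SF is strictly better than both schemes, and bounded its advantage by $0.5$ bit. The same bound holds for every scheme, because CF is within half a bit of the cut-set bound [8]. For correlated noises, the DF and CF rates were computed in [6], and Zhou and Yu [7] bounded the gap between CF and capacity by $\frac12\log3$. To our knowledge, the largest gain of SF has not been determined in either model.

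This paper addresses that question. Section III treats the setting of [3] and shows that its conclusion is off by between $0.0044$ and $0.0046$ bit in the worst case. Section IV contains the main result: once the noises may be correlated and the distributions are unrestricted, the supremum of the gain is $\frac12\log\varphi$, with $\varphi=(1+\sqrt5)/2$. That section also finds the worst-case loss of SF relative to capacity over the same class of channels. Section V gives a numerical example, and Section VI concludes.

The converse for non-Gaussian distributions rests on an entropy inequality proved in the Appendix. For independent noises, bounds of this kind are due to Wu, Barnes and Özgür [10] and to El Gamal, Gohari and Nair [9]. We need a closed form that holds for every noise correlation.

*Notation:* Logarithms are natural, and numerical values of rates are converted to bits. We write $x^+=\max(x,0)$, and $X-Y-Z$ denotes a Markov chain.

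## II. Preliminaries

### A. Gaussian relay channel

The relay and the destination receive
$$Y_2=aX_1+Z_1,\qquad Y_3=X_1+bX_2+Z_2 .$$
The noises are jointly Gaussian with zero means, unit variances and correlation $\eta\in(-1,1)$. The inputs have average powers at most $P_1>0$ and $P_2$. Changing the sign of $Y_2$ if necessary, we take $a\ge0$. Put
$$S=P_1,\qquad B=b^2P_2,\qquad A=a^2,\qquad G=\frac{(a-\eta)^2}{1-\eta^2}.$$
The model of [3] is the case $\eta=0$, in which $G=A$.

### B. Known achievable rates

With Gaussian distributions, DF and CF achieve [2], [6]
$$e^{2R_{DF}}=\max_{0\le P\le S}\min\Big\{1+AP,\ 1+S+B+2\sqrt{(S-P)B}\Big\},$$
$$e^{2R_{CF}}=1+S+\frac{GSB}{1+S+GS+B}.$$
Let $R_0=\max(R_{DF},R_{CF})$.

The SF rate [2, Theorem 7] is $R_{SF}=\sup\min(R_a,R_b)$, where
$$R_a=I(U;Y_2|X_2,V)+I(X_1;Y_3,\hat Y_2|X_2,U),$$
$$R_b=I(X_1,X_2;Y_3)-I(\hat Y_2;Y_2|U,X_1,X_2,Y_3).$$
The supremum is over distributions
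$$p(v)p(u|v)p(x_1|u)p(x_2|v)p(y_2,y_3|x_1,x_2)p(\hat y_2|x_2,y_2,u)$$
that meet the power constraints and satisfy
$$I(\hat Y_2;Y_2|U,X_2,Y_3)\le I(X_2;Y_3|V).\tag{1}$$
We call these distributions *admissible*. The auxiliary alphabets are arbitrary. Restricting the supremum to jointly Gaussian distributions gives $R_{SF}^{\rm G}$. Since DF and CF are special cases, $R_0\le R_{SF}^{\rm G}\le R_{SF}$.

Chong, Motani and Garg [5] showed that, with backward decoding, $\min(R_a,R_b)$ is achievable under the weaker constraint
$$I(\hat Y_2;Y_2|U,X_2,Y_3)\le I(X_2;Y_3|U,V).\tag{2}$$
We denote the resulting supremum by $R_{CMG}$.

### C. Normalized parameters

For an admissible distribution, define
$$P=\mathrm E\,\mathrm{Var}(X_1|V),\qquad Q=b^2\,\mathrm E\,\mathrm{Var}(X_2|V),\qquad s=e^{-2I(\hat Y_2;Y_2|U,X_1,X_2,Y_3)}.$$
Let $\sigma=1-s$ and $F=e^{2\min(R_a,R_b)}$. Constraint (1) implies $s>0$. The quantity to be bounded is $r=Fe^{-2R_0}$. We use the abbreviations
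$$p=\frac{S-P}{1+S},\qquad q=\frac{B-Q}{1+S},\qquad N=\frac{1+S+B}{1+S},$$
$$g=\frac{GS}{1+S},\qquad \alpha=\max\Big\{1,\frac{1+AS}{1+S}\Big\},\qquad M=\frac{e^{2R_0}}{1+S}.$$
Then $0\le p<1$, $1+P=(1+S)(1-p)$ and $1+P+Q=(1+S)(N-p-q)$. The CF formula reads
$$\frac{e^{2R_{CF}}}{1+S}=\frac{(1+g)N}{N+g}\le M.\tag{3}$$

The DF formula has two regimes. If $\alpha\le N$, then $e^{2R_{DF}}=1+AS$, and so $\alpha\le M\le N$. If $\alpha>N$, the two terms in the DF formula are equal at the maximizing $P$.

## III. Superposition with Gaussian Distributions

**Lemma 1.** *The value $e^{2R_{SF}^{\rm G}}$ is the supremum of $\min(F_a,F_b)$, where*
$$F_a=\frac{(1+AP)(1+\Omega+G\Omega\sigma)}{1+A\Omega},\qquad F_b=s\Big(1+S+B+2\sqrt{(S-P)(B-Q)}\Big),$$
*over $0\le\Omega\le P\le S$, $0\le Q\le B$ and $0<s\le1$ such that*
$$\frac{1+\Omega+G\Omega\sigma}{s(1+\Omega)}\le\frac{1+P+Q}{1+P}.\tag{4}$$

*Proof:* For a jointly Gaussian admissible distribution, let $\Omega=\mathrm{Var}(X_1|U)\le P$. Given $(U,X_2)$, the variable $\hat Y_2$ is either independent of $Y_2$ or equivalent to $Y_2$ plus independent noise. The variance of that noise is $(1-\eta^2)s/\sigma$.

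Direct evaluation gives $e^{2R_a}=F_a$ and turns (1) into (4). The inputs are independent given $V$, so $b\,\mathrm{Cov}(X_1,X_2)\le\sqrt{(S-P)(B-Q)}$. Hence $e^{2R_b}\le F_b$.

Every choice of the parameters is realized, with equality, by
$$U=\sqrt{S-P}\,V+\sqrt{P-\Omega}\,U',\qquad X_1=U+\sqrt\Omega\,X',\qquad bX_2=\sqrt{B-Q}\,V+\sqrt Q\,X'',$$
where $V,U',X',X''$ are independent standard normal variables. ∎

**Theorem 1.** *Over all Gaussian relay channels with independent noises,*
$$0.0044\text{ bit}<\sup\,(R_{SF}^{\rm G}-R_0)<0.0046\text{ bit}.$$

*Proof:* *a) Lower bound.* Take $A=1.44$ and $B=(A^2-1)S$. Then $e^{2R_{CF}}<1+AS=e^{2R_{DF}}$. Choose
$$P=0.994S,\qquad Q=0.8436S,\qquad \Omega=10/9,\qquad s=0.6746,$$
and let $S\to\infty$. The left side of (4) is $1.8479\ldots$, and the right side tends to $1.8486\ldots$. The ratios of $F_a$ and $F_b$ to $1+AS$ tend to $1.00613\ldots$ and $1.0062\ldots$. The gain therefore exceeds $0.0044$ bit for large $S$.

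*b) There is no gain when $\alpha>N$.* In this regime $B<(A-1)S$, and for some $P_0$,
$$F_0:=e^{2R_{DF}}=1+AP_0=1+S+B+2\sqrt{(S-P_0)B}.$$
Put $\epsilon=1-As$ and $\delta=(P_0-P)^+$. Then
$$F_a=(1+AP)\Big(1+\frac{\epsilon\Omega}{1+A\Omega}\Big)\le1+AP+\epsilon^+P,\qquad F_b\le s\big(F_0+2\sqrt{\delta B}\big).$$
Suppose $F_a>F_0$. If $\epsilon\le0$, then $\delta=0$ and $F_b\le F_0$. If $\epsilon>0$, then $\delta\le\epsilon P_0/A\le\epsilon F_0$. Since $B\le(A-1)F_0$, this gives
$$F_b\le sF_0\big(1+2\sqrt{\epsilon(A-1)}\big)\le sF_0(A+\epsilon)=F_0(1-\epsilon)(1+\epsilon/A)\le F_0 .$$

*c) Reduction when $\alpha\le N$.* Let
$$z=\frac{\Omega(1+S)}{(1+\Omega)S}\in[0,1],\qquad k=1+gz\sigma,\qquad L=1+(M-1)z .$$
Considering $A\le1$ and $A>1$ separately, we find
$$\frac{1+AP}{1+P}\cdot\frac{1+\Omega}{1+A\Omega}\le\frac{\alpha}{1+(\alpha-1)z}\le\frac ML .$$
Lemma 1 now yields
$$rL\le(1-p)k\le s(N-p-q),\qquad rM\le s(N+2\sqrt{pq}).\tag{5}$$

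Assume $r>1$. Then $k>L$, so $z>0$ and $gs<\vartheta:=1+g-M$. Independence of the noises gives $g<\alpha\le M$, so $0<\vartheta<1$. Write $gs=(1-\epsilon)\vartheta$ with $0<\epsilon<1$. Then $k=L+z\epsilon\vartheta\le L+z\epsilon$.

By (3), $N\le\bar N:=Mg/\vartheta$. Also $\bar N\ge M^2$, because $g/\vartheta=1+(M-1)/\vartheta\ge M$. Substitute $s=(1-\epsilon)M/\bar N$ in (5), and put $u^2=p/\bar N$, $v^2=q/\bar N$ and $\zeta=z/L$. We obtain
$$r\le(1-M^2u^2)(1+\zeta\epsilon),\qquad r\le(1-\epsilon)(1+2uv),\qquad rL\le M(1-\epsilon)(1-u^2-v^2).\tag{6}$$

*d) Optimization.* Decrease $v$ until the middle inequality of (6) is an equality. The other two remain valid. Let $\tau=(1-\epsilon)/r<1$ and $t=\sqrt{1-L/M}$. The last two relations give $2\tau uv=1-\tau$ and $\tau(u+v)^2\le t^2$. With $u_0=\sqrt\tau\,u$, it follows that $1-\tau\le2u_0(t-u_0)$.

Substituting $\epsilon=1-\tau r$ in the first inequality of (6) gives
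$$\frac{1+\zeta}r\ge\frac1{1-M^2u^2}+\zeta\tau\ge1+\zeta+(M^2+2\zeta)u_0^2-2\zeta tu_0\ge1+\zeta-\frac{\zeta^2t^2}{M^2+2\zeta}.$$
Set $y=M\zeta\in(0,1]$, $w=1-y$ and $d=M-1$. Then $t^2=dw/(1+dw)$, so
$$1-\frac1r\le\frac{y^2\,d\,w}{(1+dw)(M+y)(M^3+2y)}.\tag{7}$$
The weighted inequality of arithmetic and geometric means gives
$$1+dw\ge7\cdot6^{-6/7}(dw)^{1/7},\qquad M+y\ge7(M/5)^{5/7}(y/2)^{2/7},$$
$$M^3+2y\ge7(M^3/5)^{5/7}y^{2/7},\qquad M^{20/7}\ge(10/7)^2(10d/3)^{6/7}.$$
The denominator in (7) is thus at least $700\,(2^{2}3^{12}5^{4})^{-1/7}\,d\,w^{1/7}y^{4/7}$. Since $y^{10}w^6\le(5/8)^{10}(3/8)^6$,
$$1-\frac1r\le\frac1{28}\Big(\frac{3^{18}}{2^{46}}\Big)^{1/7}<\frac1{157.9}.$$
Hence $\frac12\log r<0.00459$ bit. ∎

The small constant comes from the inequality $g<\alpha$. With independent noises, a relay whose observation is worth compressing can also decode well. Correlation breaks this link, because $G$ can be large while $A$ stays fixed.

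## IV. Largest Gain of the Superposition Scheme

We now allow any $\eta\in(-1,1)$ and any admissible distribution.

### A. Bounds for arbitrary distributions

Write
$$\Sigma_2=1+AP,\qquad\Sigma_3=1+P,\qquad\Sigma_c=1+(1+G)P,$$
and consider the monic quadratic
$$\Pi(x)=s(x-\Sigma_2)(x-\Sigma_3)-\sigma x(\Sigma_c-x).$$
Since $1+G-A=(1-a\eta)^2/(1-\eta^2)$, we have $\Sigma_c\ge\max(\Sigma_2,\Sigma_3)$. Thus $\Pi\le0$ at both $\Sigma_2$ and $\Sigma_3$. The larger root $F^*$ of $\Pi$ is therefore at least $\max(\Sigma_2,\Sigma_3)$, and $\Pi\le0$ between that value and $F^*$.

**Lemma 2.** *Let $(W,X,Z_1)$ be jointly distributed, with $Z_1$ standard normal, $\mathrm EX^2=P$ and $\mathrm E[XZ_1]=0$. Let $Z_2=\eta Z_1+\sqrt{1-\eta^2}\,Z_0$, where $Z_0$ is standard normal and independent of $(W,X,Z_1)$. If $s\in(0,1]$ and*
$$h(Z_2|X,W)-h(Z_1|X,W)\le\tfrac12\log(1/s),$$
*then*
$$I(X;X+Z_2|W)-I(X;aX+Z_1|W)\le\tfrac12\log(F^*/\Sigma_2).$$

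*Proof:* See the Appendix. ∎

**Lemma 3.** *Every admissible distribution satisfies*
$$F\le s\Big(1+S+B+2\sqrt{(S-P)(B-Q)}\Big),\tag{8}$$
$$F\le s(1+P+Q)\max\{1,\Sigma_2/\Sigma_3\},\tag{9}$$
$$F\le F^*.\tag{10}$$

*Proof:* Inequality (8) follows from the covariance bound used in Lemma 1 and the maximum entropy property of the Gaussian law.

Put $K=(U,V,X_2)$, $W=(K,\hat Y_2)$, $Y=X_1+Z_2$ and $c=\frac12\log(1/s)$. We may add $V$ to any conditioning that contains $(U,X_2)$. Given $X_2$, the variables $Y_3$ and $Y$ are equivalent. The chain $\hat Y_2-(K,Y_2)-(X_1,Y)$ shows that the left side of (1) equals $I(X_1;\hat Y_2|K,Y)+c$. Hence
$$
\begin{aligned}
R_a&\le I(U;Y_2|V)+I(X_1;Y|U,V)+I(X_2;Y_3|V)-c\\
&=I(X_1,X_2;Y_3|V)-c+\delta,
\end{aligned}
$$
where $\delta=I(U;Y_2|V)-I(U;Y|V)$. The first term is at most $\frac12\log(1+P+Q)$.

If $a\le1$, the channel from $X_1$ to $Y_2$ is stochastically degraded with respect to the channel to $Y$, so $\delta\le0$. If $a>1$, the order is reversed, and
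$$\delta\le I(X_1;Y_2|V)-I(X_1;Y|V)=h(Y_2|V)-h(Y|V)\le\tfrac12\log(\Sigma_2/\Sigma_3).$$
The last step uses the conditional entropy power inequality and $h(Y_2|V)\le\frac12\log2\pi e\Sigma_2$. This proves (9).

Finally, $I(X_1;Y_2|K)=I(X_1;Y_2,\hat Y_2|K)$, which gives
$$R_a=I(X_1;Y_2|X_2,V)+I(X_1;Y|W)-I(X_1;Y_2|W).$$
The first term is at most $\frac12\log\Sigma_2$. Let $X=X_1-\mathrm E[X_1|V]$. The pair $(K,X_1)$ is independent of the noises, and $Z_2-Z_1-(X,W)$ is a Markov chain. Therefore
$$c=I(Z_1;X,W|Z_2)=h(Z_2|X,W)-h(Z_1|X,W).$$
Lemma 2 applies and gives (10). ∎

### B. Main Result

**Theorem 2.** *For every Gaussian relay channel with noise correlation $\eta\in(-1,1)$,*
$$R_{SF}\le\max(R_{DF},R_{CF})+\tfrac12\log\varphi .$$
*Over this class of channels, the constant is best possible:*
$$\sup\,(R_{SF}-R_0)=\sup\,(R_{SF}^{\rm G}-R_0)=\tfrac12\log\varphi .$$
*Both suprema are unchanged if DF and CF are also optimized over all distributions, with time sharing.*

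*Proof:* Suppose that some admissible distribution has $r>\varphi$. In normalized form, (8) and (9) give
$$rM\le s(N+2\sqrt{pq}),\qquad rM\le s\alpha(N-p-q).\tag{11}$$
We use $1+1/\varphi=\varphi$ repeatedly, together with the following observation. If $N-p-q\ge x>0$, then
$$\frac{2\sqrt{pq}}N\le\frac{2\sqrt{pq}}{q+(p+x)}\le\sqrt{\frac p{p+x}}\le\frac1{\sqrt{1+x}}.\tag{12}$$

*Case A: $\alpha>N$.* There is $\rho\in(0,1)$ such that
$$e^{2R_{DF}}=1+AS(1-\rho^2)=1+S+B+2\rho\sqrt{SB}.$$
With $j=2\sqrt{SB}/(1+S+B)<1$, this gives $M\ge\alpha(1-\rho^2)$ and $M\ge N(1+j\rho)$. By (11),
$$\varphi(1+j\rho)<1+\frac{2\sqrt{pq}}N\le1+j.\tag{13}$$
It follows that $j>1/\varphi$. Since $(1+j)/(1+j\rho)\le2/(1+\rho)$, it also follows that $\rho<1/4$.

The second inequality of (11) gives $N-p-q>\varphi(1-\rho^2)$. By (12) and $1+\varphi=\varphi^2$,
$$\frac{2\sqrt{pq}}N\le\frac1{\varphi\sqrt{1-\rho^2}}\le\frac{1+\rho}\varphi .$$
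Now (13) implies $\varphi+\rho<\varphi+\rho/\varphi$, which is false.

*Case B: $\alpha\le N$.* Let $\nu=N/M$. Since $\alpha\le M$, (11) gives $N-p-q>\varphi$. Then (11) and (12) give
$$\varphi<s\nu\Big(1+\sqrt{\frac p{p+\varphi}}\Big).\tag{14}$$
The factor in parentheses is at most $\varphi$. Hence $s\nu>1$, and in particular $\nu>1$. Inequality (3) can be rearranged as
$$1+g-M\le\frac{M-1}{\nu-1}.\tag{15}$$

Put $y=r/(1-p)>\varphi$ and $\lambda=F/\Sigma_3=yM$. We have $\Sigma_2/\Sigma_3\le M$ and $\Sigma_c/\Sigma_3\le1+g$. In particular, $F>\max(\Sigma_2,\Sigma_3)$. By (10), $\Pi(F)\le0$, and so
$$s(\lambda-M)(\lambda-1)\le\sigma\lambda(1+g-\lambda).$$
Divide by $\lambda$, add $\sigma(\lambda-M)$ to both sides, and use (15). This yields
$$(y-1)(M-1)<(\lambda-M)\Big(1-\frac s\lambda\Big)\le\frac{\sigma(M-1)}{\nu-1}.$$
The strict inequality forces $M>1$, and therefore
$$\frac1\varphi<y-1<\frac{1-s}{\nu-1}.\tag{16}$$

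We apply (16) twice. First, $s\nu>1$ gives $y-1<1/\nu$. Thus $\nu<\varphi<5/3$ and $y<2$. Consequently $p=1-r/y<1/5$, and the factor in parentheses in (14) is below $4/3$. This improves the bound on $s\nu$ to $s\nu>3\varphi/4>6/5$.

Applying (16) again, with $6/5<\nu<5/3$, we get
$$\frac1\varphi<\frac1\nu\Big(1-\frac1{5(\nu-1)}\Big)<\frac56\cdot\frac7{10}=\frac7{12}.$$
This is false, since $1/\varphi>0.618$. The upper bound is proved.

*Sharpness.* Take $A=2\varphi^2$ and $B=\varphi^3S$, so that $AS=S+B$. For any distribution, DF is bounded by $I(X_1;Y_2|X_2)$, and CF is bounded by $I(X_1,X_2;Y_3)$ with independent inputs. With or without time sharing, both rates are therefore at most $\frac12\log(1+AS)=R_0$.

Fix $S\ge1$, $P=\sqrt S$ and $Q=\varphi S$. Let $\eta\to-1$, so that $G\to\infty$. In Lemma 1, take $\Omega=G^{-1/2}$ and choose $\sigma$ to make (4) an equality. Denoting the right side of (4) by $D$, we have
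$$\sigma=\frac{(1+\Omega)(D-1)}{G\Omega+(1+\Omega)D}\to0.$$
Consequently
$$F_a\to(1+AP)D,\qquad F_b\to1+S+B+2\sqrt{(S-P)(B-Q)}.\tag{17}$$
Now let $S\to\infty$, noting that $B-Q=\varphi^2S$. Divided by $1+AS$, the first limit tends to $\varphi$. The second tends to $(2\varphi^2+2\varphi)/(2\varphi^2)=\varphi$. ∎

### C. Discussion

In the extremal channels, the relay's observation is almost determined by the inputs and the destination's observation. A source layer of vanishing power then turns each compression bit into nearly one message bit, as in Kim's deterministic relay channel [12]. Such a layer does not disturb decoding at the relay.

What remains is a division of power. Both terminals spend power on the coherent signal $V$, which raises the multiple-access bound to $r\le1+2\sqrt{pq}/N$. The power left over must carry the rest, which requires $r\le N-p-q$. The best choice is $p\to1$ and $q=1+r$. This gives $r=1+1/\sqrt{1+r}$, whose positive solution is $\varphi$.

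The second of these two limits comes from (1), a constraint that the argument of [3] does not use. The next result shows how much this constraint can cost. Let $C$ denote the capacity.

**Theorem 3.** *Over all Gaussian relay channels with noise correlation $\eta\in(-1,1)$,*
$$\sup\,(C-R_{SF})=\sup\,(R_{CMG}-R_{SF})=\tfrac12\text{ bit}.$$

*Proof:* The upper bound is the half-bit bound of [8] with $A$ replaced by $G$. We include the short calculation. By the cut-set bound, there is $p\in[0,1)$ such that $e^{2C}/(1+S)$ is at most both $(1+g)(1-p)$ and $N+2\sqrt{p(N-1)}$. By (3),
$$(1+S)e^{-2R_{CF}}=\frac1N\Big(1+\frac{N-1}{1+g}\Big).$$
Hence
$$e^{2(C-R_{CF})}\le\frac{N+2\sqrt{p(N-1)}+(N-1)(1-p)}N=2-\frac{\big(1-\sqrt{p(N-1)}\big)^2}N\le2 .$$
Since $R_{CF}\le R_{SF}$ and $R_{CMG}\le C$, both suprema are at most half a bit.

For the lower bound, take $a=1$ and $B=S\ge4$. By (9), $R_{SF}\le\frac12\log(1+2S)$ for every $\eta$. For the Gaussian distributions of Lemma 1, constraint (2) is (4) with its right side replaced by $D=(1+\Omega+Q)/(1+\Omega)$.

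Choose $P=Q=2\sqrt S$, and repeat the limit $\eta\to-1$ that led to (17), with equality in (2). We obtain
$$F_a\to(1+2\sqrt S)^2,\qquad F_b\to1+4S-4\sqrt S .$$
As $S\to\infty$, the ratio of either limit to $1+2S$ tends to $2$. ∎

For Gaussian distributions, it was already observed in [5] that backward decoding can improve on SF. In Theorem 3, no choice of distribution in SF closes the gap.

## V. Numerical Result

A large part of the gain in Theorem 2 is available at finite parameters. Take $S=1000$, $B=3000$, $a=2$ and $\eta=-0.99$, so that $G\approx449.25$. Then $e^{2R_0}=4001$, and no distribution gives DF or CF a larger value.

In Lemma 1, choose $P=400$, $Q=1350$, $\Omega=0.05$ and $s=0.87$. The two sides of (4) are approximately $4.346$ and $4.367$. We obtain $F_a\approx5297$ and $F_b\approx5212$, a gain of more than $0.19$ bit. This is over forty times the largest gain that Gaussian distributions can give with independent noises.

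## VI. Conclusion

With independent noises and Gaussian distributions, choosing the better of DF and CF comes within $0.0046$ bit of their superposition, and this figure cannot be lowered to $0.0044$. With correlated noises allowed, the supremum of the gain is $\frac12\log\varphi$, and non-Gaussian distributions do not raise it. We have not determined the supremum for non-Gaussian distributions when the noises are required to be independent. Theorems 1 and 2 place it between $0.0044$ bit and $\frac12\log\varphi$.

## Appendix: Proof of Lemma 2

### A. An identity for $F^*$

The hypothesis remains true when $s$ is decreased, and $F^*$ is continuous in $s$. We may therefore assume $s<1$. Let $\Gamma$ denote the difference of mutual informations to be bounded, and put
$$m=\frac{s(1-\eta^2)}{1-\eta^2s}\in(0,1),\qquad\beta=aP+\eta(1-m).$$
The definitions give $m/s=1-\eta^2+\eta^2m$ and $\Sigma_2\Sigma_3-(1-\eta^2)\Sigma_c=(aP+\eta)^2$. The equation $\Pi(F^*)=0$ can be written as
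$$F^*+\frac{s\Sigma_2\Sigma_3}{F^*}=(1-\eta^2s)\Sigma_c+s(1+\eta^2+2a\eta P).$$
Expanding the product below and using these three relations, we find
$$(F^*-m)\Big(\frac{\Sigma_2\Sigma_3}{F^*}-\frac ms\Big)=\beta^2.\tag{18}$$
Define $\kappa=\sqrt s\,|\beta|/(F^*-m)$. By (18) and $(F^*)^2>s\Sigma_2\Sigma_3$,
$$\kappa^2=\frac{s\Sigma_2\Sigma_3/F^*-m}{F^*-m}<1.\tag{19}$$
If $\eta>0$, then $\beta>0$. If $\eta=0$, then $\beta\ge0$. The next two subsections therefore cover all cases.

### B. The case $\eta\le0\le\beta$

This case uses the coupling idea of Bai, Wu and Özgür [11]. Let $n_i=e^{2h(Z_i|X,W)}/(2\pi e)$. The conditional entropy power inequality gives $n_2\ge\eta^2n_1+1-\eta^2$, and by hypothesis $n_1\ge sn_2$. Thus $n_2\ge m/s$ and $n_1\ge m$.

Let $\tau_i$ be the increasing map, depending on $(X,W)$, that carries the standard normal law to the conditional law of $Z_i$. Take standard normal variables $\xi_1,\xi_2$ with correlation $\kappa$, independent of $(X,W)$. Set
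$$Y'=aX+\tau_1(\xi_1),\qquad Y''=X+\tau_2(\xi_2).$$
This replacement preserves each of the two mutual informations in $\Gamma$.

The change-of-variables formula gives $\mathrm E\log\tau_i'(\xi_i)=\frac12\log n_i$. The map $\tau_2$ is smooth, since $Z_2$ has a smooth positive conditional density. Hence
$$\Gamma\le I(X;Y''|Y',W)\le h(Y''|Y')-\tfrac12\log\big(2\pi e\,n_2(1-\kappa^2)\big).\tag{20}$$

Let $f_\varrho$ be the standard bivariate normal density with correlation $\varrho$. By Hoeffding's covariance formula and Plackett's identity, the conditional covariance of $\tau_1(\xi_1)$ and $\tau_2(\xi_2)$ is
$$\int_0^\kappa\iint f_\varrho(x,y)\,d\tau_1(x)\,d\tau_2(y)\,d\varrho .$$
Discard the singular part of $d\tau_1$, average over $(X,W)$, and apply Jensen's inequality. The average covariance is then at least $\kappa\sqrt{n_1n_2}\ge\kappa m/\sqrt s$.

The product of the two conditional means has expectation $\eta\,\mathrm E\big[\mathrm E(Z_1|X,W)^2\big]$. This is at least $\eta(1-m)$, because $\eta\le0$ and $\mathrm E\,\mathrm{Var}(Z_1|X,W)\ge n_1\ge m$. Therefore
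$$\mathrm E[Y'Y'']\ge\beta+\frac{\kappa m}{\sqrt s}=\frac{\kappa F^*}{\sqrt s}\ge0 .$$
The second moments of $Y'$ and $Y''$ are $\Sigma_2$ and $\Sigma_3$. Bounding $h(Y''|Y')$ in (20) through the linear estimation error, and using (19), we conclude that
$$\Sigma_2e^{2\Gamma}\le\frac{s\Sigma_2\Sigma_3-\kappa^2(F^*)^2}{m(1-\kappa^2)}=F^*.$$

### C. The case $\eta\beta>0$

Here we move continuously from one observation to the other, changing the gain and the noise level together. The path is modeled on the Schrödinger bridge between two Gaussian laws [15], although no result about bridges is needed.

*1) Fisher information of the noise.* Put $T=(1-\eta^2)/\eta^2$, so that $m+T=m/(\eta^2s)$. Define
$$Z(u)=Z_1+\sqrt u\,Z_0,\qquad I(x,u)=I\big(X;xX+Z(u)\,\big|\,W\big).$$
Then $\Gamma=I(1/\eta,T)-I(a,0)$.

Let $f(u)=e^{2h(Z(u)|X,W)}$. By de Bruijn's identity, $J=f'/f$ is the conditional Fisher information of $Z(u)$. Costa's theorem [13] states that entropy power is concave in the variance of added Gaussian noise. Thus $f$ is a geometric mean of concave functions, and is itself concave. The hypothesis says that $f(T)/f(0)\le(m+T)/m$.

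For $u\le T$, concavity gives $f(u)\ge f(T)(m+u)/(m+T)$. For $u\ge T$, it gives $f(u)\le f(0)(m+u)/m$ and $f'(u)\le(f(u)-f(0))/u$. Consequently
$$\int_u^TJ(w)\,dw\le\int_u^T\frac{dw}{m+w}\quad(0\le u\le T),\qquad J(u)\le\frac1{m+u}\quad(u\ge T).\tag{21}$$

*2) The path.* Let
$$\ell=\frac\beta{\eta(F^*-m)}>0,\qquad\tilde\ell=\frac{\ell F^*}{\Sigma_2},\qquad k=\frac{m+T}\ell-m\ell .$$
Since $\ell^2=\kappa^2(m+T)/m$, inequality (19) gives $k>0$. For $0\le t\le1$, set
$$x(t)=a(1-t)+\frac t\eta,\qquad v(t)=(1-t+\ell t)\Big(m(1-t)+\frac{m+T}\ell\,t\Big),\qquad u(t)=v(t)-m .$$
Then $u(t)=Tt^2+u'(0)\,t(1-t)$, where $u'(0)=m\ell+(m+T)/\ell-2m>0$. The path runs from $(a,0)$ to $(1/\eta,T)$, and $u(t)>0$ for $t>0$.

Let $Y=xX+Z(u)$ along the path, with second moment $\tilde v=Px^2+1+u$. Identity (18) gives
$$\frac{\Sigma_3}{\eta^2\tilde\ell}-\frac{m+T}\ell=\frac\beta\eta=\tilde\ell\,\Sigma_2-\ell m .$$
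Comparing the coefficients of $(1-t)^2$, $t(1-t)$ and $t^2$ then shows that
$$\tilde v(t)=(1-t+\tilde\ell t)\Big(\Sigma_2(1-t)+\frac{\Sigma_3}{\eta^2\tilde\ell}\,t\Big).$$
In the factorizations of both $v$ and $\tilde v$, the two affine factors $f_1,f_2$ satisfy $f_1f_2'-f_1'f_2=k$.

*3) A differential inequality.* For $u>0$, define
$$\psi_Z=\mathrm E\big[Z_0/\sqrt u\,\big|\,W,X,Z(u)\big],\qquad\psi=\mathrm E\big[Z_0/\sqrt u\,\big|\,W,Y\big],\qquad\chi=\psi_Z-\psi .$$
These variables satisfy
$$\mathrm E\psi_Z^2=J,\quad\mathrm E[\psi_ZX]=0,\quad\mathrm E[\psi_ZY]=1,\quad\mathrm E[\chi Y]=0,\quad\mathrm E[\chi\psi_Z]=\mathrm E\chi^2 .$$
We use de Bruijn's identity and the gradient formula for Gaussian channels [14], which holds for inputs with finite second moments. In the present notation they state that
$$\partial_uI=-\tfrac12\mathrm E\chi^2,\qquad\partial_xI=\mathrm E[X\psi]=-\mathrm E[X\chi].$$

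Put $\gamma=(k-u')/2$. For a real number $\mu$, let $\Xi=\gamma\psi_Z-x'X+\mu Y$. Along the path,
$$\frac{dI}{dt}=\mathrm E[\chi\Xi]-\frac k2\,\mathrm E\chi^2\le\frac{\mathrm E\,\Xi^2}{2k}.$$
Minimizing over $\mu$ gives
$$2k\frac{dI}{dt}\le\gamma^2J+Px'^2-\frac{(\gamma-Pxx')^2}{\tilde v}.$$
We have $Px'^2=(\tilde v''-v'')/2$ and $\gamma-Pxx'=(k-\tilde v')/2$. The bound can therefore be written as
$$2k\frac{dI}{dt}\le\gamma^2\Big(J-\frac1v\Big)+\Psi(v)-\Psi(\tilde v),\qquad\Psi(w):=\frac{(k-w')^2}{4w}-\frac{w''}2.\tag{22}$$
If $w=f_1f_2$ with affine factors satisfying $f_1f_2'-f_1'f_2=k$, then $\Psi(w)=-kf_1'/f_1$. Hence
$$\frac1{2k}\int_0^1\big(\Psi(v)-\Psi(\tilde v)\big)\,dt=\tfrac12\log\frac{\tilde\ell}\ell=\tfrac12\log\frac{F^*}{\Sigma_2}.\tag{23}$$

*4) The remaining term.* We show that $\int_0^1\gamma^2(J-1/v)\,dt\le0$. Let $t_1$ be the first time at which $u=T$. Because $u$ is quadratic, $u'>0$ on $[0,t_1)$ and $u\ge T$ on $[t_1,1]$. On the latter interval the integrand is nonpositive by (21).

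On $[0,t_1)$, change the variable from $t$ to $u$. The integral becomes
$$\int_0^T\omega(u)\Big(J(u)-\frac1{m+u}\Big)du,\qquad\omega=\frac{\gamma^2}{k-2\gamma}.$$
Here $\gamma=(1-\ell)f_2$, where $f_2$ is the second factor of $v$. This factor is positive and increasing, since $(m+T)/\ell>\sqrt{m(m+T)}>m$. Thus $\gamma$ has a fixed sign and $|\gamma|$ is nondecreasing.

For either sign, $\omega$ is nonnegative and nondecreasing. It is therefore a superposition of indicators of intervals with right endpoint $T$. The first inequality in (21) shows that the integral is nonpositive.

*5) The endpoint.* Since $|\partial_xI|\le\sqrt{P/u}$ and $u'(0)>0$, as $t\downarrow0$ we have
$$I(x(t),u(t))\le I(a,u(t))+O(\sqrt t)\le I(a,0)+O(\sqrt t).$$
Integrating (22) and using (23) now gives $\Gamma\le\frac12\log(F^*/\Sigma_2)$. ∎
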